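\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{appendix}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Sharp Thermal Limit Bounds for the Network Flow Restriction of the Worst-Case Relay Attack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Worst-case attacks on a transmission grid are much easier to compute when the defender's DC optimal power flow (DCOPF) problem is relaxed to capacitated network flow.
Johnson and Dey proved that the two models accept the same injections if every line on a cycle has thermal limit at least $\sqrt{\kappa(r-1)}\,W$, where $W$ is the total power injected, $\kappa$ is the ratio of the extreme susceptances, and $r$ is the number of buses in the largest meshed part of the network.
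We replace this requirement by a weaker condition on cuts.
From it we obtain an explicit threshold that is always below $W$ and that, without parallel lines, is also at most $1+(\kappa^2r^2/6)^{1/3}$ times the largest line flow of any network flow with the same injections.
Both the exponent and the constant $6$ are optimal.
More generally, for fixed $\kappa$ the threshold is asymptotically exact at every level of load, both for sparse networks and when the number of lines is unrestricted.
As consequences, we obtain an upper bound on the worst-case relay attack that is valid on congested networks, a tight approximation guarantee for the network flow restriction, and the worst-case competitive ratio $(1+o(1))(n^2/6)^{1/3}$ of electrical routing on simple graphs with $n$ nodes.
\end{abstract}

\section{Introduction}\label{sec:intro}

An intruder who controls protective relays can disconnect equipment in many parts of a power grid at once.
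Planners measure this risk with attacker-defender models, in which an attacker disables components and an operator then redispatches by DC optimal power flow (DCOPF) to shed as little load as possible \citep{Salmeron2004,Castillo2019}.
These bilevel problems are hard to solve on large networks.
One remedy, used in \citet{Sundar2018} and \citet{JohnsonDey2021}, is to delete Ohm's law from the operator's problem, which leaves a network flow problem.
This paper determines how much can be lost by doing so.

To compare results, consider a network without parallel lines, with $r$ buses, $m$ lines, and susceptances that differ by a factor of at most $\kappa$.
Let $d$ be a vector of injections, let $W=\Vert d\Vert_1/2$, and suppose that some network flow routes $d$ with at most $c$ units on each line.

In \citet{JohnsonDey2021}, the authors prove that injections feasible for network flow are feasible for DCOPF if each line on a cycle has thermal limit at least $\sqrt{\kappa(r-1)}\,W$.
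Their tightness example is a chain of triangles with equal susceptances, so it leaves the dependence on $\kappa$ and $r$ open.
In fact, the square root can be removed by a standard observation: flows obeying Ohm's law are acyclic (see \citealp{Pfetsch2026}), so no line carries more than $W$.
However, this still asks each line to be able to carry all the power in the system.
The substantive question is what happens when the limits are far below $W$.

The closest results on that question concern electrical routing.
In \citet{Kelner2011}, the authors show that for $\kappa=1$ the flow on a line is $O(\sqrt m\,c)$, and that this is tight in terms of $m$; see also \citet{Lawler2009} and \citet{Christiano2011}.
For general $\kappa$, the fact that DC flows minimize energy gives the bound $\sqrt{\kappa m}\,c$.
In terms of the number of buses, these bounds are linear in $r$.
Stronger guarantees are known on expanders \citep{Florescu2024} and on average over the lines \citep{Schild2018}.
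Most recently, \citet{Goranci2026} show that a logarithmic factor is achievable if one may choose the susceptances.
These three results do not settle our question, since the susceptances are given, a single overloaded line matters, and the attacker chooses which subgraph survives.
Table~\ref{table:bounds} collects the general bounds.

\begin{table}[t]
\centering\small
\caption{Thermal limits that suffice for a network flow injection to be DCOPF feasible, in a network without parallel lines.\label{table:bounds}}
\begin{tabular}{l|l}
\hline
Source & Sufficient limit on lines that lie on a cycle\\
\hline
\citet{JohnsonDey2021} & $\sqrt{\kappa(r-1)}\,W$\\
Acyclicity (folklore) & $W$\\
Energy minimization; cf.\ \citet{Kelner2011} & $\sqrt{\kappa m}\,c$\\
Theorem~\ref{thm:threshold} & $\Psi(W,c)\le\min\{W,\ c+(\kappa^2r^2/6)^{1/3}c,\ c+\tfrac12\sqrt{\kappa m}\,c\}$\\
\hline
\end{tabular}
\end{table}

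Our proofs combine two earlier ideas.
The first is to decompose a potential into its level sets, as in \citet{Kelner2011} and \citet{Florescu2024}.
The second is that, in any ordering of the nodes of a simple graph, few edges are short.
\citet{Rubinstein2018} use this to bound the number of edges in an acyclic flow, a bound that goes back to \citet{Karger1998}.
The new step is to use the ranks of the buses in the order of their potentials as a second potential, which turns the counting argument into a sharp inequality for cuts.
Our examples build on the familiar one in which a short line competes with many long paths \citep{Christiano2011}, and one of them uses dense layers of the kind behind the exponent $2/3$ in unit-capacity maximum flow \citep{Even1975}.

This paper makes three contributions:
\begin{enumerate}
\item A cut condition for DCOPF feasibility and an explicit threshold $\Psi$, each of which implies the theorem of \citet{JohnsonDey2021}.
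\item Matching examples. They show that the worst-case gap between the two models grows like $(\kappa r)^{2/3}$, and they identify the leading constant. To our knowledge, the order of growth in $r$ is new even for $\kappa=1$.
\item An upper bound on the worst-case attack and a tight guarantee for the network flow restriction, with no assumption on congestion.
\end{enumerate}
Sections~\ref{sec:formulation} and~\ref{sec:restriction} describe the attack problem and its restriction, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses what remains open.
The proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:formulation}

We use the model analyzed in Section~4 of \citet{JohnsonDey2021}. As in that analysis, phase angles are unbounded.

\subsection{Nomenclature}

The network is a connected digraph $G(\mathcal B,\mathcal K)$ without loops, whose nodes are buses and whose arcs are lines.
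Paths, cycles, and connectivity refer to the underlying undirected graph.

\subsubsection{Sets}
\begin{description}
\item[$\mathcal R$] Relays; an attack is a set $A\subseteq\mathcal R$
\item[$\mathcal K(A)$] Lines that survive attack $A$
\item[$\delta(S)$] Lines with exactly one end in $S\subseteq\mathcal B$
\end{description}

\subsubsection{Parameters}
\begin{description}
\item[$o(k),\,t(k)$] Origin and terminal bus of line $k$
\item[$N$] Incidence matrix, whose column $k$ has $1$ in row $o(k)$ and $-1$ in row $t(k)$
\item[$B_k,\,\overline F_k$] Susceptance and thermal limit of line $k$, both positive
\item[$D_b,\,D_b(A)$] Demand at bus $b$, and the part of it that may still be served after $A$
\item[$\overline P_b(A)$] Generating capacity left at bus $b$ after $A$
\item[$U$] Number of relays that may be attacked
\end{description}

\subsubsection{Variables}
\begin{description}
\item[$f_k$] Flow on line $k$
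\item[$p_b,\,l_b,\,\theta_b$] Generation, load shed, and phase angle at bus $b$
\end{description}

\subsection{Worst-Case Relay Attack Formulation}

After an attack $A$, the defender solves
\begin{subequations}\label{eq:defender}
\begin{align}
z^*(A)=\min_{f,p,l,\theta}\quad&\sum_{b\in\mathcal B}l_b\\
\text{s.t.}\quad&Nf=p-(D-l)\\
&0\le p\le\overline P(A),\qquad 0\le D-l\le D(A)\\
&f_k=0&&\forall k\notin\mathcal K(A)\\
&|f_k|\le\overline F_k&&\forall k\in\mathcal K(A)\\
&f_k=B_k(\theta_{o(k)}-\theta_{t(k)})&&\forall k\in\mathcal K(A).\label{eq:ohm}
\end{align}
\end{subequations}
The attacker's optimal value is $z^*=\max_{|A|\le U}z^*(A)$.
We write $T^*=\Vert D\Vert_1-z^*$ for the load that survives the worst attack.

\section{Network Flow Restriction}\label{sec:restriction}

Let $z^l(A)$ be the value of (\ref{eq:defender}) without Ohm's law (\ref{eq:ohm}).
The network flow restriction is the problem $z^l=\max_{|A|\le U}z^l(A)$, and we set $T^l=\Vert D\Vert_1-z^l$.
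\citet{JohnsonDey2021} find a maximizer $A^l$ with one mixed integer linear program and report the \emph{network flow lower bound} $\mathrm{NFLB}=z^*(A^l)$.
Since deleting constraints can only help the defender,
\begin{equation}\label{eq:lower}
z^l\le\mathrm{NFLB}\le z^*.
\end{equation}
The next section bounds the distance between the two ends of (\ref{eq:lower}).

\section{Theoretical Analysis of the Gap Between Network Flow and DCOPF}\label{sec:theory}

An \emph{injection vector} is a vector $d\in\R^{\mathcal B}$ whose entries sum to zero. We write $d(S)=\sum_{b\in S}d_b$.
Because $G$ is connected, exactly one flow $f$ satisfies both $Nf=d$ and Ohm's law on all lines. We call it the \emph{DC flow} of $d$.

\begin{definition}[\citealp{JohnsonDey2021}]
An injection vector $d$ is \emph{flow-polytope feasible} if some $g$ with $Ng=d$ respects all thermal limits. It is \emph{DCOPF feasible} if its DC flow respects them.
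\end{definition}

A \emph{cut-arc} is an arc that lies on no cycle.
A \emph{block} is a maximal connected subgraph with no cut node of its own.
Each arc lies in exactly one block, and a block is either a single cut-arc or contains no cut-arc.
We call $S\subseteq\mathcal B$ a \emph{block cut} if $\delta(S)$ lies within one block.

\begin{definition}
Let $r,m\ge3$ and $\nu\ge1$ be integers, and let $\kappa\ge1$.
A network has \emph{type} $(r,m,\nu,\kappa)$ if each block has at most $r$ nodes, at most $m$ arcs, at most $\nu$ arcs between any two nodes, and susceptances within a factor $\kappa$ of each other.
\end{definition}

Throughout, $G$ has type $(r,m,\nu,\kappa)$.
One may always take $\kappa=B_{\max}/B_{\min}$ and $r=\max\{3,r(G)\}$.
Here $r(G)$ is the parameter of \citet{JohnsonDey2021}, the largest number of nodes in a component that remains when the cut-arcs are deleted.
Subgraphs inherit the type, so no attack can invalidate it.

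By the theorem of \citet{Gale1957}, $d$ is flow-polytope feasible exactly when $|d(S)|\le\sum_{k\in\delta(S)}\overline F_k$ for all $S$.
Under Ohm's law, a line can count on only part of the help offered by the other lines in a cut. The following quantity measures that part.

\begin{definition}
Let $a_1\le a_2\le\cdots$ be the sequence in which each positive integer $\ell$ appears $\nu\ell$ times. For $\nu=1$ it is $1,2,2,3,3,3,\dots$.
If $K$ is a set of $q$ arcs with susceptances $B_{(1)}\ge\dots\ge B_{(q)}$, let $\sigma(K)=\sum_{i=1}^qa_iB_{(i)}$. In particular, $\sigma(\emptyset)=0$.
\end{definition}

Our first result is proved in Appendix~\ref{sec:proof-cut}.

\begin{theorem}\label{thm:cut}
An injection vector $d$ is DCOPF feasible if
\begin{equation}\label{eq:cut}
|d(S)|\le\overline F_k\left(1+\frac{\sigma(\delta(S)\setminus\{k\})}{(r-1)B_k}\right)\qquad\text{for all block cuts $S$ and all $k\in\delta(S)$.}
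\end{equation}
\end{theorem}

Keeping only the first term of $\sigma$ already gives the best constant in a bound of the form used by \citet{JohnsonDey2021}.

\begin{corollary}\label{cor:l1}
If $d$ is flow-polytope feasible and
\[
\overline F_k\ge\frac{\kappa(r-1)}{\kappa(r-1)+1}\cdot\frac{\Vert d\Vert_1}{2}
\]
for all non-cut-arcs $k$, then $d$ is DCOPF feasible. No smaller function of $\kappa$ and $r$ can replace the coefficient.
\end{corollary}

This corollary can also be derived from standard facts about effective resistance.
The real gain in Theorem~\ref{thm:cut} comes from large cuts.
A network flow moves at most $qc$ units across $q$ lines, whereas $\sigma$ grows like $q^{3/2}$.
To quantify this, define for real $q\ge0$
\[
\phi_1(q)=\frac{(2q)^{3/2}}{3\sqrt\nu\,(r-1)},\qquad\phi_2(q)=\frac{q^2}{m-1},\qquad\phi(q)=\max\{\phi_1(q),\phi_2(q)\}.
\]
Let $Q=\min\{m,\nu r^2/4\}-1$, and set
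\begin{equation}\label{eq:psi}
\Psi(W,c)=\max_{1\le q\le Q}\frac{\min\{W,(q+1)c\}}{1+\phi(q)/\kappa},\qquad
\rho=1+\min\left\{\left(\frac{\nu\kappa^2(r-1)^2}{6}\right)^{1/3},\ \frac{\sqrt{\kappa(m-1)}}2\right\}.
\end{equation}
Our main result, proved in Appendix~\ref{sec:proof-threshold}, is as follows.

\begin{theorem}\label{thm:threshold}
Let $d=Ng$, where $\Vert d\Vert_1\le2W$ and $|g_j|\le c$ for all non-cut-arcs $j$.
Then the DC flow $f$ of $d$ satisfies
\[
|f_k|\le\Psi(W,c)\le\min\{W,\rho c\}\qquad\text{for all non-cut-arcs $k$.}
\]
In particular, if $d$ is flow-polytope feasible and $\overline F_k\ge\Psi(W,c)$ for all non-cut-arcs $k$, then $d$ is DCOPF feasible.
\end{theorem}

Since Theorem~\ref{thm:threshold} depends only on the type, it applies to all attacks simultaneously.
Assume that $G$ has a cycle, as otherwise the two models coincide.
Let $\overline F_{\min}$ and $\overline F_{\max}$ be the extreme thermal limits among the non-cut-arcs.

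\begin{corollary}\label{cor:attack}
Let $\lambda=\overline F_{\min}/\max\{\overline F_{\min},\Psi(T^l,\overline F_{\max})\}$. Then
\[
z^l\le\mathrm{NFLB}\le z^*\le z^l+(1-\lambda)T^l.
\]
In particular, $z^*=z^l$ whenever $\overline F_{\min}\ge T^l$, and in all cases $T^*\le T^l\le\rho\,(\overline F_{\max}/\overline F_{\min})\,T^*$.
\end{corollary}

The proof is in Appendix~\ref{sec:proof-attack}.
The upper bound is available as soon as the restriction has been solved.
For exactness, \citet{JohnsonDey2021} require limits of $\sqrt{\kappa(r(G)-1)}$ times the total demand.
Corollary~\ref{cor:attack} requires only the load that survives the attack, so its condition weakens as the budget grows.

\subsection{Tightness of the Bound from Theorem~\ref{thm:threshold}}

For $W,c>0$, let $\Psi^*(W,c)$ be the supremum of $|f_k|$ over all networks of the given type, all flows $g$ as in Theorem~\ref{thm:threshold}, and all non-cut-arcs $k$.
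This is the smallest valid threshold: if $\overline F_k<|f_k|$ and the other limits are large, then $d$ is flow-polytope feasible but not DCOPF feasible.
Theorem~\ref{thm:threshold} says that $\Psi^*\le\Psi$.

In asymptotic statements, $\nu$ is fixed and the other parameters, including $W$ and $c$, vary along a sequence. We use two conditions on the sequence:
\begin{align}
&\kappa/\min\{r^2,m\}\to0,\label{eq:large}\\
&m/(\kappa r^4)^{1/3}\to0\quad\text{or}\quad m/(\kappa r^4)^{1/3}\to\infty.\label{eq:regime}
\end{align}
For fixed $\kappa$ and $r,m\to\infty$, both hold if $m=O(r)$, as in transmission grids.
Both also hold if $m=\nu\binom r2$, which places no restriction on the number of lines.

\begin{proposition}\label{prop:tight}
\begin{enumerate}
\item[(i)] Under (\ref{eq:large}) and (\ref{eq:regime}), $\Psi^*/\Psi\to1$.
\item[(ii)] Under (\ref{eq:large}) alone, $\liminf\Psi^*/\Psi\ge2\sqrt2/3>0.94$.
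\item[(iii)] For all parameter values, $\Psi^*/\Psi$ is at least a positive constant that depends only on $\nu$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:tight} concerns fixed injections. The defender's freedom to redispatch does not reduce the worst case.

\begin{proposition}\label{prop:attack-tight}
Under (\ref{eq:large}) and (\ref{eq:regime}), there are instances of type $(r,m,\nu,\kappa)$ with equal thermal limits and $U=1$ in which the restriction has a unique optimal attack and
\[
\Vert D\Vert_1-\mathrm{NFLB}=T^l\ge(1-o(1))\,\rho\,T^*.
\]
\end{proposition}

Finally, consider a connected simple graph with unit susceptances.
The largest value of $\Vert f\Vert_\infty/\Vert g\Vert_\infty$, where $f$ is the DC flow of $Ng$, is the competitive ratio of electrical routing on that graph \citep{Kelner2011,Florescu2024}.

\begin{corollary}\label{cor:routing}
The largest competitive ratio of electrical routing over connected simple graphs with $n$ nodes is $(1+o(1))(n^2/6)^{1/3}$.
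\end{corollary}

These three statements are proved in Appendices~\ref{sec:proof-tight} and~\ref{sec:proof-last}.
In the examples, one short line is placed in parallel with many arc-disjoint long paths.
Network flow uses all the routes equally, while Ohm's law sends a fixed share of the total over the short line.
The paths share nodes as economically as the type permits.

\section{Conclusion}\label{sec:conclusion}

We have determined how large thermal limits must be, in the worst case, for network flow injections to be DCOPF feasible, and we have used the answer to bound the worst-case relay attack from above.
The leading constant remains open in two ranges.
When $m$ is of order $(\kappa r^4)^{1/3}$, our examples may fall short of the bound by up to $6\%$.
When $\kappa$ is at least of order $\min\{r^2,m\}$, we prove tightness only up to a constant factor.

We have not run computational experiments, and we expect the bounds to be conservative on real grids.
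Proposition~\ref{prop:attack-tight} shows that sparsity and similar line parameters cannot by themselves explain the accuracy observed in \citet{JohnsonDey2021}.
It would be valuable to identify a further property of real grids that does explain it and that persists under attack.

\begin{appendices}
\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cut} and Corollary~\ref{cor:l1}}\label{sec:proof-cut}

The proof rests on two lemmas.
For $x\in\R^{\mathcal B}$, write $\Delta_jx=x_{o(j)}-x_{t(j)}$, so that $x^\top Nf=\sum_jf_j\Delta_jx$.
Fix an arc $k$ and define
\[
\cE(x,y)=\sum_{j\ne k}B_j(\Delta_jx)(\Delta_jy),\qquad C=\min\{\cE(x,x):x_{o(k)}=1,\ x_{t(k)}=0\}.
\]
Thus $C$ is the effective conductance between the ends of $k$ in the rest of the network.
Truncating the entries of $x$ to $[0,1]$ does not increase $\cE(x,x)$, so the minimum is attained in $[0,1]^{\mathcal B}$.
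We call such a minimizer a \emph{unit potential}.
The first lemma is the classical reciprocity principle.

\begin{lemma}\label{lem:reciprocity}
Let $x$ be a unit potential and let $f$ be the DC flow of $d$. Then
\begin{align}
\cE(x,y)&=C\,\Delta_ky\qquad\text{for all }y\in\R^{\mathcal B},\label{eq:test}\\
x^\top d&=(1+C/B_k)\,f_k.\label{eq:reciprocity}
\end{align}
\end{lemma}

\begin{proof}
The vector $y'=y-y_{t(k)}\one-(\Delta_ky)x$ vanishes at both ends of $k$.
Optimality of $x$ gives $\cE(x,y')=0$, which is (\ref{eq:test}).
If $\theta$ is a vector of phase angles for $f$, then
\[
x^\top d=\sum_jf_j\Delta_jx=f_k+\cE(x,\theta)=f_k+C\Delta_k\theta=f_k+Cf_k/B_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:levels}
There are block cuts $S_1,\dots,S_n$ with $k\in\delta(S_i)$, and weights $h_i\ge0$ summing to $1$, with the following properties. Writing $K_i=\delta(S_i)\setminus\{k\}$,
\begin{align}
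(1+C/B_k)\,f_k&=\sum_ih_i\,d(S_i)\quad\text{for every $d$ with DC flow $f$},\label{eq:average}\\
C&\ge\frac1{r-1}\sum_ih_i\,\sigma(K_i),\label{eq:nodes}\\
C&\ge\frac{B_k}{\kappa(m-1)}\Big(\sum_ih_i|K_i|\Big)^2.\label{eq:arcs}
\end{align}
\end{lemma}

\begin{proof}
Let $(V,E)$ be the block containing $k$.
When the arcs of $E$ are deleted from $G$, each component contains exactly one node of $V$.
Indeed, it contains at least one because $G$ is connected, and a path outside $E$ between two nodes of $V$ would contradict maximality of the block.
Take a unit potential $x$ and, on each component, replace it by its value at that node of $V$.
This does not increase $\cE(x,x)$, so we may assume that $x$ is constant on each component.

List $V$ as $v_0,\dots,v_n$ in nonincreasing order of $x$, with $v_0=o(k)$ and $v_n=t(k)$. Then $n\le r-1$.
For $1\le i\le n$, let $S_i$ be the union of the components containing $v_0,\dots,v_{i-1}$, and let $h_i=x_{v_{i-1}}-x_{v_i}$.
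Then $k\in\delta(S_i)\subseteq E$, the weights are nonnegative and sum to $1$, and $x=\sum_ih_i\one_{S_i}$.
Hence (\ref{eq:reciprocity}) gives (\ref{eq:average}).

If $j\in E$ joins $v_\alpha$ and $v_\beta$ with $\alpha<\beta$, call $\ell_j=\beta-\alpha$ its \emph{span}.

\smallskip
\noindent{\bf Claim 1:} \emph{$nC=\sum_ih_i\sum_{j\in K_i}B_j\ell_j$.}

Let $y=\sum_i\one_{S_i}$, so that $y_{v_\alpha}=n-\alpha$ and $\Delta_ky=n$.
For $j\ne k$, the product $(\Delta_j\one_{S_i})(\Delta_jy)$ equals $\ell_j$ if $j\in K_i$, and it is zero otherwise.
The claim now follows from (\ref{eq:test}), because $\cE(x,y)=\sum_ih_i\cE(\one_{S_i},y)$.

\smallskip
\noindent{\bf Claim 2:} \emph{$\sum_{j\in K_i}B_j\ell_j\ge\sigma(K_i)$ for each $i$.}

At most $\ell$ pairs $(\alpha,\beta)$ satisfy $\alpha<i\le\beta$ and $\beta-\alpha=\ell$.
So at most $\nu\ell$ arcs of $K_i$ have span $\ell$.
If $j_1,j_2,\dots$ lists $K_i$ in nondecreasing order of span, it follows that $\ell_{j_e}\ge a_e$ for every index $e$.
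Since $(a_e)$ is nondecreasing, the rearrangement inequality gives $\sum_ea_eB_{j_e}\ge\sigma(K_i)$, which proves the claim.

\smallskip
The two claims and $n\le r-1$ give (\ref{eq:nodes}).
Since the sets $S_i$ are nested, $\sum_{j\in E\setminus\{k\}}|\Delta_jx|=\sum_ih_i|K_i|$.
The left side has at most $m-1$ terms, and $B_j\ge B_k/\kappa$ on $E$.
The Cauchy--Schwarz inequality applied to $C=\cE(x,x)$ therefore gives (\ref{eq:arcs}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
For any arc $k$, apply (\ref{eq:average}), (\ref{eq:cut}), and (\ref{eq:nodes}) in turn:
\[
\Big(1+\frac C{B_k}\Big)|f_k|\le\sum_ih_i|d(S_i)|\le\overline F_k\Big(1+\frac{\sum_ih_i\sigma(K_i)}{(r-1)B_k}\Big)\le\overline F_k\Big(1+\frac C{B_k}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1}]
We verify (\ref{eq:cut}).
If $k$ is a cut-arc, then $\delta(S)=\{k\}$, and flow-polytope feasibility gives $|d(S)|\le\overline F_k$.
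Otherwise $\delta(S)$ contains a second arc of the same block, so $\sigma(\delta(S)\setminus\{k\})\ge B_k/\kappa$.
The right side of (\ref{eq:cut}) is then at least $\Vert d\Vert_1/2$.
This bounds $|d(S)|$, since the positive and negative parts of $d$ each have total $\Vert d\Vert_1/2$.

For sharpness, let $\tau=\kappa(r-1)/(\kappa(r-1)+1)$, which exceeds $1/2$.
Take a cycle on $r$ nodes in which arc $k$ has susceptance $\kappa$ and the other arcs have susceptance $1$.
Inject $W$ units at $o(k)$ and withdraw them at $t(k)$. Then $f_k=\tau W$.
With any common thermal limit in $[W/2,\tau W)$, this injection is flow-polytope feasible but not DCOPF feasible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof-threshold}

For an integer $q\ge0$, let $s(q)=a_1+\dots+a_q$.

\begin{lemma}\label{lem:s}
We have $s(q)\ge(2q)^{3/2}/(3\sqrt\nu)$, and the ratio of the two sides tends to $1$ as $q\to\infty$. Also, $a_q\le1+\sqrt{2q}$ for $q\ge1$.
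\end{lemma}

\begin{proof}
At a breakpoint $q=\nu u(u+1)/2$, where $u\ge0$ is an integer,
\[
s(q)=\nu\,\frac{u(u+1)(2u+1)}6=\frac q3\sqrt{\frac{8q}\nu+1}\ \ge\ \frac{(2q)^{3/2}}{3\sqrt\nu}.
\]
Between consecutive breakpoints, $s$ is linear and the right side is convex, so the inequality holds for all $q$.
The limit follows because $s$ is increasing and the ratio of consecutive breakpoints tends to $1$.
Finally, $\nu(a_q-1)a_q/2<q$, which gives the bound on $a_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Apply Lemma~\ref{lem:levels} to a non-cut-arc $k$, and let $q=\sum_ih_i|K_i|$.
Each $\delta(S_i)$ has at least $2$ and at most $\min\{m,\nu r^2/4\}$ arcs, so $1\le q\le Q$.
All of these arcs are non-cut-arcs, so $|d(S_i)|\le(|K_i|+1)c$. We also have $|d(S_i)|\le W$.
Thus (\ref{eq:average}) gives
\[
(1+C/B_k)|f_k|\le\min\{W,(q+1)c\}.
\]
By Lemma~\ref{lem:s}, $\sigma(K_i)\ge(B_k/\kappa)\,s(|K_i|)\ge(B_k/\kappa)(r-1)\phi_1(|K_i|)$.
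Since $\phi_1$ is convex, (\ref{eq:nodes}) gives $C/B_k\ge\phi_1(q)/\kappa$.
Inequality (\ref{eq:arcs}) says that $C/B_k\ge\phi_2(q)/\kappa$.
Hence $|f_k|\le\Psi(W,c)$.

Clearly $\Psi(W,c)\le W$.
By the inequality of arithmetic and geometric means, for all $q\ge0$,
\[
1+\frac{\phi_1(q)}\kappa\ge3\Big(\frac{\phi_1(q)}{2\kappa}\Big)^{2/3}=q\Big(\frac6{\nu\kappa^2(r-1)^2}\Big)^{1/3},\qquad
1+\frac{\phi_2(q)}\kappa\ge\frac{2q}{\sqrt{\kappa(m-1)}}.
\]
So $q/(1+\phi(q)/\kappa)\le\rho-1$, and therefore $\Psi(W,c)\le\rho c$.

For the last assertion, all flows with injections $d$ agree on cut-arcs.
If $d$ is flow-polytope feasible, then its DC flow respects the limits on those arcs as well.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:attack}}\label{sec:proof-attack}

In either model, multiplying the flows, generation, served loads, and angles by a common factor in $[0,1]$ preserves feasibility.
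Fix an attack $A$ with $|A|\le U$.
The network flow defender can serve at least $T^l$ units, and hence, after scaling, exactly $T^l$.
Let $(g,p,l)$ be such a solution, and let $d=p-(D-l)$.
Then $\Vert d\Vert_1\le\Vert p\Vert_1+\Vert D-l\Vert_1=2T^l$.

Each component of the surviving network has type $(r,m,\nu,\kappa)$, and its non-cut-arcs are non-cut-arcs of $G$.
In each component, replace $g$ by the DC flow of the same injections.
The flows on the cut-arcs of the component do not change.
By Theorem~\ref{thm:threshold}, the other flows are at most $\Psi(T^l,\overline F_{\max})$ in absolute value.
Scaling by $\lambda$ now gives a feasible solution of (\ref{eq:defender}) that serves $\lambda T^l$ units.

Since $A$ was arbitrary, $T^*\ge\lambda T^l$, which is the upper bound on $z^*$.
The remaining assertions follow from (\ref{eq:lower}) and $\Psi(T^l,\overline F_{\max})\le\min\{T^l,\rho\overline F_{\max}\}$.
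\qed

\subsection{Proof of Proposition~\ref{prop:tight}}\label{sec:proof-tight}

All of our examples have a common form.
Let $J$ be a union of $q\ge1$ arc-disjoint paths, whose sets $X$ of first nodes and $Y$ of last nodes are disjoint.
Suppose that each node is an end of at most $\mu$ of the paths.
Suppose also that some function $y$ on the nodes of $J$, equal to $1$ on $X$ and $0$ on $Y$, has $\sum_{j\in J}(\Delta_jy)^2\le\Gamma$.
Give the arcs of $J$ susceptance $1$.
Add two new nodes $o$ and $t$, an arc from $o$ to each node of $X$, an arc from each node of $Y$ to $t$, and the arc $k=(o,t)$.
Give the new arcs susceptance $\kappa$.
We call the result a \emph{$(q,\mu,\Gamma)$-network}, and we set $\varepsilon=\sqrt{\mu\Gamma/(\kappa q)}$.

\begin{lemma}\label{lem:funnel}
In a $(q,\mu,\Gamma)$-network with $\varepsilon<1/2$, there are sets $X'\subseteq X$ and $Y'\subseteq Y$ with the following properties.
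At least $(1-2\varepsilon)q$ of the paths run from $X'$ to $Y'$.
If an injection vector $d$ is positive only on $X'\cup\{o\}$ and negative only on $Y'\cup\{t\}$, then its DC flow satisfies
\[
f_k\ge\frac{1-2\varepsilon}{1+\Gamma/\kappa}\cdot\frac{\Vert d\Vert_1}2.
\]
\end{lemma}

\begin{proof}
Let $x$ be a unit potential for $k$.
Extending $y$ by $y_o=1$ and $y_t=0$ shows that $C\le\Gamma$.
Applying (\ref{eq:test}) to the indicator vectors of $o$ and $t$ gives
\[
\sum_{v\in X}(1-x_v)=\sum_{v\in Y}x_v=C/\kappa\le\Gamma/\kappa.
\]
Let $X'=\{v\in X:x_v\ge1-\varepsilon\}$ and $Y'=\{v\in Y:x_v\le\varepsilon\}$.
All terms above are nonnegative, so $X\setminus X'$ and $Y\setminus Y'$ each have at most $\Gamma/(\kappa\varepsilon)$ nodes.
These nodes are ends of at most $2\mu\Gamma/(\kappa\varepsilon)=2\varepsilon q$ paths.
For $d$ as in the statement, $x^\top d\ge(1-2\varepsilon)\Vert d\Vert_1/2$, and (\ref{eq:reciprocity}) completes the proof.
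\end{proof}

We call the paths from $X'$ to $Y'$ \emph{good}, and we denote their number by $q'$.

\begin{lemma}\label{lem:construction}
Assume (\ref{eq:large}), and let $q^*\ge1$ be real numbers with $\phi(q^*)\le2\kappa$. Let $q=\lceil q^*\rceil$.
Far enough along the sequence, there are $(q,\mu,\Gamma)$-networks of type $(r,m,\nu,\kappa)$, with at most $r$ nodes in total, such that $\varepsilon\to0$ and
\begin{equation}\label{eq:gamma}
1+\Gamma/\kappa\le(\gamma+o(1))\,\big(1+\phi(q^*)/\kappa\big).
\end{equation}
Here $\gamma=1$ if (\ref{eq:regime}) holds, and $\gamma=3/(2\sqrt2)$ otherwise.
\end{lemma}

\begin{proof}
From $\phi(q^*)\le2\kappa$ we get
\begin{equation}\label{eq:qsize}
q=O\big((\kappa r)^{2/3}\big)\qquad\text{and}\qquad q=O\big((\kappa m)^{1/2}\big).
\end{equation}
By (\ref{eq:large}), it follows that $q=o(r^2)$ and $q=o(m)$.
We use one of two constructions, keeping only the nodes that lie on the chosen paths.

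\smallskip
\noindent{\bf Band construction.}
We use this one if $m/(\kappa r^4)^{1/3}\to\infty$.
For $1\le\alpha\le\ell$, consider the path $\alpha,\alpha+\ell,\alpha+2\ell,\dots$, continued as far as possible in $\{1,\dots,r-2\}$.
List the pairs $(\ell,\alpha)$ in nondecreasing order of $\ell$, each $\nu$ times.
Take the first $q$ of these paths, each with its own arcs.
The $i$th path then has step $a_i$.
Two adjacent nodes determine $(\ell,\alpha)$, so they are joined by at most $\nu$ arcs.

Let $u=a_q$. By Lemma~\ref{lem:s}, $u=O(\sqrt q)=o(r)$.
The paths start in $\{1,\dots,u\}$ and end in $\{r-1-u,\dots,r-2\}$, and these sets are eventually disjoint.
Each node lies on at most $\mu=\nu u$ paths.
The network has at most $r$ nodes and at most $\nu u(r-2)+2u+1$ arcs.
By (\ref{eq:qsize}), the number of arcs is $O((\kappa r^4)^{1/3})$, which is eventually below $m$.

Let $y$ equal $1$ up to node $u$, equal $0$ from node $r-1-u$ on, and be linear in between.
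Along the $i$th path, the decrements of $y$ are nonnegative, sum to $1$, and are each at most $a_i/(r-1-2u)$.
So we may take
\begin{equation}\label{eq:band}
\Gamma=\frac{s(q)}{r-1-2u}.
\end{equation}

\noindent{\bf Layered construction.}
We use this one in all other cases. Let
\[
u=\big\lceil\sqrt{q/\nu}\,\big\rceil,\qquad L=\Big\lfloor\min\Big\{\frac{r-2}u-1,\ \frac{m-2u-1}q\Big\}\Big\rfloor,
\]
and note that $L\to\infty$.
Take nodes $(i,\alpha)$ for $0\le i\le L$ and $1\le\alpha\le u$.
To a pair $(\alpha,\beta)\in\{1,\dots,u\}^2$, associate the path that visits $(i,\alpha)$ for even $i$ and $(i,\beta)$ for odd $i$.
Choose $q$ such paths, each with its own arcs, using each pair at most $\nu$ times.
Two adjacent nodes determine the pair, so they are joined by at most $\nu$ arcs.
Each node lies on at most $\mu=\nu u$ paths.
The network has at most $(L+1)u+2\le r$ nodes and at most $qL+2u+1\le m$ arcs.
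With $y_{(i,\alpha)}=1-i/L$, we may take
\begin{equation}\label{eq:layers}
\Gamma=\frac qL=(1+o(1))\max\Big\{\frac{qu}r,\ \frac{q^2}m\Big\}.
\end{equation}

\noindent{\bf Estimates.}
By passing to subsequences, it suffices to treat the case where $q$ is bounded and the case where $q\to\infty$.
If $q$ is bounded, then $\mu$ is bounded and $\Gamma\to0$, so both conclusions hold.

Suppose that $q\to\infty$, so that $q/q^*\to1$.
In the band construction, (\ref{eq:band}) and Lemma~\ref{lem:s} give $\Gamma=(1+o(1))\phi_1(q^*)$. This proves (\ref{eq:gamma}) with $\gamma=1$.
In the layered construction, (\ref{eq:layers}) gives
\[
\Gamma=(1+o(1))\max\Big\{\frac3{2\sqrt2}\,\phi_1(q^*),\ \phi_2(q^*)\Big\},
\]
which proves (\ref{eq:gamma}) with $\gamma=3/(2\sqrt2)$.
If $m/(\kappa r^4)^{1/3}\to0$, then (\ref{eq:qsize}) gives $\phi_1(q^*)/\kappa=O((\kappa m)^{3/4}/(\kappa r))=o(1)$, so (\ref{eq:gamma}) holds with $\gamma=1$.
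In both constructions $\Gamma=O(\kappa)$ and $\mu=O(\sqrt q)$, so $\varepsilon=O(q^{-1/4})\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We use the fact that $\phi(q)\le q$ for $1\le q\le Q$. It follows from $Q\le m-1$, $Q\le\nu r^2/4$, and $r\ge3$.

We first show that (\ref{eq:psi}) has a maximizer $q^*$ with $\phi(q^*)\le2\kappa$.
Define $q_0$ by $\phi(q_0)=2\kappa$. Since $\phi(1)\le1$, we have $q_0>1$.
At $q=\xi q_0$ with $\xi\ge1$, the numerator in (\ref{eq:psi}) is at most $\xi$ times its value at $q_0$.
The denominator is at least $1+2\xi^{3/2}\ge3\xi$, which is $\xi$ times its value at $q_0$.
So no point beyond $q_0$ is better than $q_0$.

Apply Lemmas~\ref{lem:construction} and~\ref{lem:funnel} with this $q^*$.
Let $g$ send $\min\{c,W/(q'+1)\}$ units along arc $k$ and along each good path, and let $d=Ng$.
Then $\Vert g\Vert_\infty\le c$ and
\[
W\ \ge\ \frac{\Vert d\Vert_1}2=\min\{W,(q'+1)c\}\ \ge\ (1-2\varepsilon)\min\{W,(q^*+1)c\}.
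\]
Lemma~\ref{lem:funnel} and (\ref{eq:gamma}) give $f_k\ge(1/\gamma-o(1))\Psi(W,c)$. This proves (i) and (ii).

For (iii), let $M=\min\{r^2,m\}$.
By (ii), there is $\eta\in(0,1]$, depending only on $\nu$, such that $\Psi^*\ge0.9\,\Psi$ whenever $\kappa\le\eta M$.
Suppose that $\kappa>\eta M$.
We always have $\Psi\le\min\{W,(Q+1)c\}$ and $Q+1\le\nu M$.
If $\eta M\ge1$, then networks of type $(r,m,\nu,\eta M)$ also have type $(r,m,\nu,\kappa)$.
Taking $q=Q$ in the threshold for the former type gives
\[
\Psi^*\ge0.9\,\frac{\min\{W,(Q+1)c\}}{1+\nu/\eta}\ge\frac{0.9}{1+\nu/\eta}\,\Psi.
\]
If $\eta M<1$, then $Q+1\le\nu/\eta$, and a triangle with unit susceptances gives $\Psi^*\ge\frac23\min\{W,c\}\ge\frac{2\eta}{3\nu}\Psi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:attack-tight} and Corollary~\ref{cor:routing}}\label{sec:proof-last}

Assume (\ref{eq:large}) and (\ref{eq:regime}).
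If $m/(\kappa r^4)^{1/3}\to\infty$, let $q^*=\frac12(6\sqrt\nu\,\kappa(r-1))^{2/3}$. Then $\phi_1(q^*)=2\kappa$ and $\phi_2(q^*)=o(\kappa)$.
If $m/(\kappa r^4)^{1/3}\to0$, let $q^*=\sqrt{\kappa(m-1)}$. Then $\phi_2(q^*)=\kappa$ and $\phi_1(q^*)=o(\kappa)$.
In both cases, eventually $\phi(q^*)\le2\kappa$ and $q^*/(1+\phi(q^*)/\kappa)\ge\rho-1$. Moreover, $\rho\to\infty$.
Lemmas~\ref{lem:construction} and~\ref{lem:funnel} therefore give networks $H$ with $\varepsilon\to0$, $q'\to\infty$, and
\begin{equation}\label{eq:ratio}
\frac{(1-2\varepsilon)\,q'}{1+\Gamma/\kappa}\ge(1-o(1))\,\rho.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:attack-tight}]
For each good path of $H$, place one unit of generating capacity at its first node and one unit of demand at its last node.
Attach a new bus to $H$ by a single line, and give it generating capacity and demand both equal to $q'-1$.
This preserves the type. Set all thermal limits to $1$.
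Relay~1 controls all generators and loads in $H$.
Relay~2 controls the generator, load, and line of the new bus.

After attack $\{1\}$, both models serve exactly $q'-1$ units.
After attack $\{2\}$ or the empty attack, network flow serves at least $q'$ units along the good paths.
So $\{1\}$ is the unique optimal attack for the restriction, and $\Vert D\Vert_1-\mathrm{NFLB}=T^l=q'-1$.

Now consider a DCOPF solution that serves $T$ units after attack $\{2\}$.
Its injections satisfy the hypothesis of Lemma~\ref{lem:funnel} and have $\Vert d\Vert_1/2=T$.
Since $f_k\le1$, we obtain $T\le(1+\Gamma/\kappa)/(1-2\varepsilon)$.
The same bound holds for $T^*$, and (\ref{eq:ratio}) gives $T^l\ge(1-o(1))\rho\,T^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:routing}]
Take $r=n$, $m=\binom n2$, and $\nu=\kappa=1$, so that $\rho=(1+o(1))(n^2/6)^{1/3}$.
The upper bound follows from Theorem~\ref{thm:threshold} and the fact that $f=g$ on cut-arcs.
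For the lower bound, send one unit along each good path of $H$.
Lemma~\ref{lem:funnel} and (\ref{eq:ratio}) give $f_k\ge(1-o(1))\rho$.
The graph $H$ is simple and has at most $n$ nodes. Attaching leaves brings the number to exactly $n$ without changing any flow.
\end{proof}

\end{appendices}
\end{document}
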